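# The Signal Strength Needed to Recover the Signs of a Large Covariance Matrix

Claude

*Autonomous unpublished manuscript*

Generalized thresholding recovers the zeros and signs of a covariance matrix, with no sparsity assumption, once all nonzero entries are large enough. We determine how large they must be, both for thresholding and for the best possible estimator. Consider $n$ Gaussian observations in dimension $p\to\infty$, with variances at most 1 and $\log p/n\to0$. In the worst case, every generalized thresholding rule needs entries of size $(4-o(1))\sqrt{\log p/n}$, even with an oracle threshold. The minimax boundary is asymptotic to

$$\frac{2\sqrt{\log p}+\sqrt{2\log\{p\min(n,p)\}}}{\sqrt n},$$

so its constant falls from 4 to $2+\sqrt2$ as $\log n/\log p$ falls from 1 to 0. It is attained by a randomized polynomial-time procedure that uses positive semidefiniteness to choose between two thresholds for each entry. The procedure still estimates true zeros as zeros, with probability tending to 1, when weak entries are present. We also find both boundaries when a given number of errors is tolerated. Finally, if $(\log p)^3=o(n)$ and the strong entries must be recovered even in the presence of weak ones, no estimator improves on the constant 4.

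KEY WORDS: Covariance; Minimax lower bound; Online learning; Sign consistency; Thresholding.

## 1. INTRODUCTION

In many uses of a large covariance matrix, such as building a gene coexpression network, the main question is which pairs of variables are correlated and in which direction. The standard method is to threshold the sample covariance matrix (Bickel and Levina 2008; El Karoui 2008). Rothman, Levina, and Zhu (2009), henceforth RLZ, treated hard, soft, SCAD, and adaptive lasso thresholding together. They call $s_\lambda$ a generalized thresholding operator if

$$|s_\lambda(z)|\le|z|,\qquad s_\lambda(z)=0\ \text{ for }|z|\le\lambda,\qquad |s_\lambda(z)-z|\le\lambda. \tag{1}$$

Their first theorem gives an operator norm rate over sparse matrices, which Cai and Zhou (2012) showed to be minimax under growth conditions. Their second theorem needs no sparsity. It says that true zeros are estimated as zeros, the "sparsistency" of Lam and Fan (2009), and that all signs are correct if the nonzero entries exceed a suitable level $\tau$.

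The best sufficient level known to us is that of Cai and Liu (2011). For Gaussian variables with unit variances it is $(4+\epsilon)\sqrt{\log p/n}$, and the constant 4 also appears in the two-sample problem (Cai, Liu, and Xia 2013). This constant looks unimprovable. For $N$ independent normal means of which $s\le N/2$ are nonzero, exact recovery requires about $\sqrt{2\log N}+\sqrt{2\log s}$ standard errors (Genovese et al. 2012; Butucea et al. 2018). Thresholding has the same boundary under broad dependence (Gao and Stoev 2020). In a covariance matrix that is not sparse, both $N$ and $s$ can be of order $p^2$, which gives $4\sqrt{\log p}$.

We show that 4 is the right constant for thresholding but, in high dimensions, not for the problem. The minimax boundary is obtained by putting $s=\min(p^2,np)$. Positive semidefiniteness is therefore worth as much as knowing that each row has about $n$ nonzero entries, even if most entries are nonzero. Positive semidefiniteness has been imposed on thresholding estimators before, to make the output a valid covariance matrix (Xue, Ma, and Zou 2012). Here it serves as information about the truth.

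The main difficulty is that the sample correlations of a general matrix can be strongly dependent, and setting aside a fixed fraction of the sample would spoil the constant. We use an online learner that can be taught any admissible sign pattern with at most $np$ corrections. With high probability, its run on the data is identical to its run on the true signs. Its predictions can then be treated as independent of the noise, although they were computed from the same sample.

Section 2 defines the procedure. Section 3 gives the upper and lower bounds, together with a correction to the signal condition stated by RLZ. Section 4 translates them into numbers of errors. Proofs are collected in the Appendix.

## 2. THRESHOLDING WITH PREDICTED SIGNS

Let $X_1,\dots,X_n$ be iid $N_p(0,\Sigma)$, with $n,p\ge2$ and $0<\sigma_{ii}\le1$. Any other bound on the variances reduces to this one by scaling. Let $\hat\Sigma=n^{-1}\sum_kX_kX_k^T$; centering the data amounts to replacing $n$ by $n-1$. For each of the $N=p(p-1)/2$ pairs $e=(i,j)$, $i<j$, write $\rho_e$ and $r_e$ for the population and sample correlations, and put $S_e=\operatorname{sign}(\sigma_e)\in\{-1,0,1\}$. For $0<\tau\le1$, define

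$$\mathcal G(\tau)=\{\Sigma\succeq0:\ 0<\sigma_{ii}\le1\text{ for all }i,\ \text{ and }\sigma_e=0\text{ or }|\sigma_e|\ge\tau\text{ for all }e\}.$$

An estimator $\hat S$ makes $H(\hat S)=\#\{e:\hat S_e\ne S_e\}$ errors. We fix an integer $1\le m\le N$ and ask for $H(\hat S)<m$, so $m=1$ is exact recovery. Put $K=p^2/m$. Given $\alpha\in(0,1)$ and $\delta\ge0$, we use the two thresholds

$$a=\sqrt{\frac{2\log(K/\alpha)}{n}}+\delta,\qquad b=\sqrt{\frac{2\log\{(K\wedge np)/\alpha\}}{n}}+\delta. \tag{2}$$

Suppose that a sign $c\in\{-1,0,1\}$ has been predicted for a pair with sample correlation $r$. The *decision* for that pair is

$$\phi(c,r)=\begin{cases}\operatorname{sign}(r)\,1(|r|>b),& cr>0,\\ \operatorname{sign}(r)\,1(|r|>a),& cr\le0.\end{cases} \tag{3}$$

The lower threshold thus applies only in the predicted direction. Predictions come from a symmetric $p\times p$ matrix $\Theta$. With $\gamma=a+b$ and the matrix exponential $M=\exp(\Theta)$, let

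$$c_e(\Theta)=\operatorname{sign}(M_e)\,1(|M_e|>\gamma/2).$$

Let $u_1,\dots,u_p$ be the coordinate vectors, and let $T=\lceil N/m\rceil$. The procedure has three steps.

1. Independently of the data and of each other, draw pairs $e_1,\dots,e_T$ uniformly at random and an integer $J$ uniformly from $\{0,\dots,T-1\}$. Set $\Theta=0$.
2. For $e=(i,j)$ equal to $e_1,\dots,e_J$ in turn, compute $c=c_e(\Theta)$ and $y=\operatorname{sign}\{\phi(c,r_e)-c\}$. If $y\ne0$, make the update
$$\Theta\leftarrow\Theta+Q-Q^2,\qquad Q=\frac{\gamma y}{4}(u_iu_j^T+u_ju_i^T). \tag{4}$$
3. With the final $\Theta$, output $\hat S_e=\phi(c_e(\Theta),r_e)$ for every pair.

This takes at most $N$ matrix exponentials. If $K\le np$, then $a=b$, and $\hat S$ is ordinary thresholding of the correlations.

Update (4) is a version of the matrix exponentiated gradient method of Tsuda, Rätsch, and Warmuth (2005). That method was applied to predicting matrix entries by Hazan, Kale, and Shalev-Shwartz (2012) and by Herbster, Pasteris, and Pontil (2016). Stopping at a random time is a standard online-to-batch device (Helmbold and Warmuth 1995).

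To protect the zeros when $\Sigma$ has weak entries, we add a safeguard. Call a decision $\phi(c,r)$ *close* if $r$ is at distance at most $\delta$ from a discontinuity of $\phi(c,\cdot)$. Let $\tilde S=\hat S$ if no decision in Steps 2 and 3 is close. Otherwise let $\tilde S_e=\operatorname{sign}(r_e)1(|r_e|>a)$ for all $e$. This is similar in spirit to the propose-test-release method of Dwork and Lei (2009).

## 3. SIGN CONSISTENCY AND ITS LIMITS

The two boundaries are

$$\tau_*=\sqrt{\frac{2\log K}{n}}+\sqrt{\frac{2\log(K\wedge np)}{n}},\qquad \tau_{\rm thr}=2\sqrt{\frac{2\log K}{n}}. \tag{5}$$

They coincide when $m\ge p/n$. In asymptotic statements, $p$, $m$, and $\tau$ depend on $n$, and

$$K\to\infty,\qquad \log p/n\to0. \tag{6}$$

The first two theorems are nonasymptotic.

**Theorem 1 (Recovery).** If $a+b\le\tau\le1$, then $P\{H(\hat S)\ge m\}\le6\alpha$ for every $\Sigma\in\mathcal G(\tau)$.

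Take $\delta=0$ and $\alpha=1/\log K$. Because $\log(K\wedge np)\ge\frac12\log K$, we have $a+b=\tau_*+o(n^{-1/2})$ under (6). Hence $\tau\ge\tau_*+\epsilon/\sqrt n$ suffices for any fixed $\epsilon>0$, and the procedure does not need to know $\tau$.

**Theorem 2 (Sparsistency).** Let $m=1$ and $\delta>0$. For every covariance matrix with positive variances,

$$P\big(\tilde S_e\notin\{0,S_e\}\text{ for some }e\big)\le2\alpha+2e^{-n\delta^2/128}+pe^{-n/4}. \tag{7}$$

If in addition $\Sigma\in\mathcal G(\tau)$ and $a+b\le\tau\le1$, then $P(\tilde S\ne S)\le6\alpha$.

Suppose that (6) holds and $\sqrt n(\tau-\tau_*)\to\infty$. With $\alpha=1/\log K$ and $\delta=(\tau-\tau_*)/3$, the estimator $\tilde S$ has both properties in Theorem 2 of RLZ. It is sparsistent uniformly over all covariance matrices, and sign consistent uniformly over $\mathcal G(\tau)$.

The next result shows that $\tau_*$ cannot be lowered, even if sparsistency outside $\mathcal G(\tau)$ is given up.

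**Theorem 3 (Lower bound).** There is an absolute constant $C_0$ such that, under (6) and for any fixed $\epsilon>0$, if

$$0<\tau\le\tau_*-\frac{\epsilon}{\sqrt n}-C_0\frac{\log K}{n},$$

then

$$\inf_{\check S}\ \sup_{\Sigma\in\mathcal G(\tau)}P\{H(\check S)\ge m\}\to1.$$

The infimum is over all estimators, including randomized ones.

Under (6), the minimax failure probability therefore drops from 1 to 0 at $(1+o(1))\tau_*$. If $(\log p)^2=o(n)$, the transition is located to within $o(n^{-1/2})$, a vanishing fraction of one standard error.

The proof uses singular matrices only for convenience. For $0<\eta<1$, the positive definite matrix $(1-\eta)\Sigma+\eta I$ has the same signs as $\Sigma$, and a sample from it can be simulated from a sample from $\Sigma$. Taking $\eta$ small extends Theorem 3 to positive definite matrices.

**Theorem 4 (Generalized thresholding).**

(a) Let $\delta=0$ and $2a\le\tau\le1$. For every $\Sigma\in\mathcal G(\tau)$, the signs of $s_a(r_e)$ contain $m$ or more errors with probability at most $\alpha$.

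(b) There is an absolute constant $C_0$ such that, under (6) and for any fixed $\epsilon>0$, the following holds whenever $0<\tau\le\tau_{\rm thr}-\epsilon/\sqrt n-C_0\log K/n$. There are matrices $\Sigma\in\mathcal G(\tau)$ with unit diagonal for which, with probability tending to 1, every operator satisfying (1) makes at least $m$ sign errors. This holds simultaneously for all $\lambda\ge0$, whether the operator is applied to the sample covariances or to the sample correlations.

The example behind part (b) also shows that Theorem 2 of RLZ needs a correction. That theorem asserts sign consistency for $\lambda=M'\sqrt{\log p/n}$, with $M'$ large, whenever $\sqrt n(\tau-\lambda)\to\infty$. Take $m=1$ and $\tau=\lambda+\sqrt{\log p/n}$. By (A.7), some entry equal to $\tau$ has sample covariance at most $\tau-(2-o_P(1))\sqrt{\log p/n}$, which is below $\lambda$. Its sign is missed with probability tending to 1. The proof given by RLZ is valid when $\sqrt n(\tau-\lambda)$ exceeds a large multiple of $\sqrt{\log p}$.

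Thresholding does have one further property. If $t>4$, thresholding the correlations at $(t/2)\sqrt{\log p/n}$ classifies all zeros and all entries of size at least $t\sqrt{\log p/n}$ correctly with probability tending to 1, whatever the other entries are. This follows from Lemma 1 below and a union bound. For this stronger guarantee, thresholding is optimal.

**Theorem 5 (Weak entries).** Suppose that $p\to\infty$, $(\log p)^3=o(n)$, and $\tau=t\sqrt{\log p/n}$ with $0<t<4$ fixed. For every sequence of estimators $\check S$, there are covariance matrices with $0<\sigma_{ii}\le1$ such that

$$P\big(\check S_e\ne S_e\text{ for some }e\text{ with }\sigma_e=0\text{ or }|\sigma_e|\ge\tau\big)\to1.$$

The improvement in Theorem 1 thus depends on the gap around zero as well as on positive semidefiniteness.

## 4. EXAMPLE: COUNTING THE ERRORS

A constant factor in signal strength corresponds to a power of $p$ in the number of errors. Suppose that $p\to\infty$, $\log p/n\to0$, and $\log n/\log p\to\beta\in[0,1]$. Let $\tau=t\sqrt{\log p/n}$ and $m=\lceil p^\psi\rceil$, with $t>0$ and $0\le\psi<2$ fixed. Solving (5) for $\psi$ gives

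$$\psi_*(t)=2-\frac12\Big[\max\Big\{\frac t2,\ t-\sqrt{2+2\beta}\Big\}\Big]^2,\qquad \psi_{\rm thr}(t)=2-\frac{t^2}{8}.$$

By Theorems 1 and 3, fewer than $m$ errors can be guaranteed on $\mathcal G(\tau)$, with probability tending to 1, if $\psi>\psi_*(t)$, and cannot if $\psi<\psi_*(t)$. By Theorem 4, the corresponding exponent for optimally tuned thresholding is $\psi_{\rm thr}(t)$. Table 1 evaluates these formulas.

*Table 1. Worst-case number of sign errors for $\beta=0$, up to factors $p^{o(1)}$*

| $t$ | Best thresholding | Best estimator |
|---|---|---|
| 2 | $p^{1.50}$ | $p^{1.50}$ |
| 3 | $p^{0.88}$ | $p^{0.74}$ |
| 3.25 | $p^{0.68}$ | $p^{0.31}$ |
| 3.5 | $p^{0.47}$ | none |
| above 4 | none | none |

For every $\beta<1$ there is a range, $2+\sqrt{2+2\beta}<t<4$, in which thresholding makes polynomially many errors in the worst case and $\hat S$ makes none. For exact recovery with $\beta=0$, thresholding needs $16/(2+\sqrt2)^2\approx1.37$ times as many observations. These comparisons are asymptotic and concern the sign pattern only. We have not studied the procedure numerically.

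## APPENDIX: PROOFS

We begin with three lemmas, whose proofs use standard arguments. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

**Lemma 1.** Let $r$ be the sample correlation of a Gaussian pair with correlation $\rho$, and let $x\ge0$.

(a) If $\rho\le0$, then $P(r\ge x)\le e^{-nx^2/2}$.

(b) If $\rho\ge x$, then $P(r\le x)\le e^{-n(\rho-x)^2/2}$.

*Proof.* We may assume unit variances and $|\rho|<1$. Let $y,y'\in\mathbb R^n$ be the two data vectors.

For $\rho=0$, part (a) is the bound on the measure of a spherical cap (Ball 1997, lemma 2.2). In general $y'$ is a positive multiple of $z+\rho(1-\rho^2)^{-1/2}y$, with $z$ standard normal and independent of $y$. In this representation $r$ increases with $\rho$, which proves (a).

For (b), $r\le x$ implies $2\langle y,y'\rangle\le x(\|y\|^2+\|y'\|^2)$, or equivalently $(1-x)\|y+y'\|^2\le(1+x)\|y-y'\|^2$. This is the event $u\chi\le v\chi'$, where $\chi,\chi'$ are independent $\chi^2_n$ variables and

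$$u=(1-x)(1+\rho)\ \ge\ v=(1+x)(1-\rho)>0.$$

With $\theta=(u-v)/(4uv)$, its probability is at most

$$Ee^{\theta(v\chi'-u\chi)}=\Big\{\frac{4uv}{(u+v)^2}\Big\}^{n/2}=\Big\{1-\Big(\frac{\rho-x}{1-\rho x}\Big)^2\Big\}^{n/2}\le e^{-n(\rho-x)^2/2}.\qquad\blacksquare$$

The next lemma is a mistake bound of the kind proved in the online learning papers cited in Section 2.

**Lemma 2.** Let $\Sigma\in\mathcal G(\tau)$ and $\gamma\le\tau\le1$. Run Step 2 on any sequence of pairs, with the true sign $S_e$ in place of the decision $\phi(c,r_e)$. The number of updates is at most $D=8p\log p/\gamma^2$.

*Proof.* Let $\Gamma$ be the population correlation matrix. Its nonzero entries have magnitude at least $\gamma$, because the variances are at most 1. Define

$$\Psi(\Theta)=\operatorname{tr}\exp(\Theta)-\operatorname{tr}(\Gamma\Theta).$$

Then $\Psi(0)=p$. If $\ell$ is the largest eigenvalue of $\Theta$, then $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=p$ give

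$$\Psi(\Theta)\ge e^\ell-p\ell\ge p-p\log p. \tag{A.1}$$

At an update with $y=1$, either $\rho_e\ge\gamma$ and $M_e\le\gamma/2$, or $\rho_e=0$ and $M_e<-\gamma/2$. The case $y=-1$ is symmetric, so every update has $y(\rho_e-M_e)\ge\gamma/2$.

Because $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\exp(Q-Q^2)\preceq I+Q$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. It follows that

$$\begin{aligned}\Psi(\Theta+Q-Q^2)-\Psi(\Theta)&\le\operatorname{tr}(MQ)-\operatorname{tr}(\Gamma Q)+\operatorname{tr}(\Gamma Q^2)\\&=-\frac\gamma2\,y(\rho_e-M_e)+\frac{\gamma^2}8\le-\frac{\gamma^2}{8}.\end{aligned}$$

Comparison with (A.1) completes the proof. ∎

**Lemma 3.** Assume (6), and put $L=\log K$. Let $z_1,\dots,z_g,\varepsilon_1,\dots,\varepsilon_h$ be independent $N_n(0,I)$ vectors, with $gh\le K$, and let $w_{ij}=\langle\varepsilon_i,z_j\rangle/\sqrt n$. With probability tending to 1, all squared norms lie within $C\sqrt{nL}$ of $n$, and all $|w_{ij}|\le C\sqrt L$. For nonrandom sets $E$ of index pairs with $|E|\to\infty$,

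$$\max_{(i,j)\in E}w_{ij}\ge\sqrt{2\log|E|}-CL/\sqrt n-o_P(1). \tag{A.2}$$

The same holds for $-w_{ij}$. The $o_P(1)$ term is uniform over sets whose size exceeds any given sequence tending to infinity.

*Proof.* Let $\kappa=C\sqrt{L/n}=o(1)$. By Bernstein's inequality and a union bound, with probability tending to 1 all inner products among the vectors lie within $n\kappa$ of their means. This gives the first assertion.

Condition on vectors $z_j$ that satisfy these bounds. The variables $\langle\varepsilon_i,z_j\rangle/\|z_j\|$ are then jointly normal with unit variances and correlations at most $2\kappa$. By Slepian's inequality, their maximum over $E$ stochastically dominates

$$\sqrt{1-2\kappa}\max_{1\le l\le|E|}\zeta_l+\sqrt{2\kappa}\,\zeta_0,$$

where the $\zeta_l$ are iid standard normal. Now (A.2) follows from $\max_l\zeta_l=\sqrt{2\log|E|}+o_P(1)$, $\|z_j\|\ge(1-\kappa)\sqrt n$, and $\log|E|\le L$. ∎

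**Proof of Theorem 1.** For a fixed pair $e$ and a fixed prediction $c$, let $B(e,c)$ be the event that the decision $\phi(c,r_e)$ is wrong or close. By (3), this event implies the inequality shown in the following table.

| | $c=S_e$ | $c\ne S_e$ |
|---|---|---|
| $S_e=0$ | $\lvert r_e\rvert\ge a-\delta$ | $\lvert r_e\rvert\ge b-\delta$ |
| $S_e\ne0$ | $S_er_e\le b+\delta$ | $S_er_e\le a+\delta$ |

Nonzero correlations have magnitude at least $a+b$. Lemma 1 therefore gives

$$P\{B(e,c)\}\le\begin{cases}\pi_a:=2\alpha/K,&c=S_e,\\ \pi_b:=2\alpha/(K\wedge np),&c\ne S_e.\end{cases} \tag{A.3}$$

Consider the *ideal run* of Lemma 2 on $e_1,\dots,e_T$. Let $c^{(l)}$ be its predictions after $l$ steps, and let $W_l=\#\{e:c^{(l)}_e\ne S_e\}$. These depend only on $\Sigma$ and $e_1,\dots,e_l$, so they are independent of the data. Given $e_1,\dots,e_l$, step $l+1$ produces an update with probability $W_l/N$. Lemma 2 yields $\sum_{l<T}EW_l\le ND$, and hence

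$$EW_J\le ND/T\le mD. \tag{A.4}$$

Let $B_1$ be the union of the events $B(e_l,c^{(l-1)}_{e_l})$ over $1\le l\le J$. There are at most $T-1\le N/m$ of them, and at most $D$ involve a wrong prediction. Conditioning on the draws in Step 1 and using (A.3),

$$P(B_1)\le(N/m)\pi_a+D\pi_b.$$

Outside $B_1$, induction on $l$ shows that every decision in Step 2 equals the true sign and is not close. The actual run then coincides with the ideal run and ends with the predictions $c^{(J)}$.

Let $B_2$ be the event that $B(e,c^{(J)}_e)$ occurs for at least $m$ pairs. By (A.3), (A.4), and Markov's inequality,

$$P(B_2)\le(N\pi_a+mD\pi_b)/m.$$

Outside $B_1\cup B_2$, fewer than $m$ decisions in Step 3 are wrong or close, and

$$P(B_1\cup B_2)\le K\pi_a+2D\pi_b. \tag{A.5}$$

If $K>np$, then $\gamma^2\ge4b^2\ge8\log p/n$. Thus $D\le np$, and (A.5) is at most $6\alpha$. If $K\le np$, every event in (A.3) has probability at most $\pi_a$. The terms involving $D$ can then be dropped, which leaves $2\alpha$. ∎

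**Proof of Theorem 2.** The second assertion follows from the preceding proof, because for $m=1$ no decision is wrong or close outside $B_1\cup B_2$.

For (7), condition on the draws in Step 1. The procedure uses only correlations, so we may assume unit variances. Call a sign pattern $s$ *faulty* if $s_e\notin\{0,S_e\}$ for some $e$. By Lemma 1(a), thresholding at $a$ gives a faulty pattern with probability at most $2Ne^{-na^2/2}\le\alpha$. It remains to consider runs with no close decision.

Write the data columns as $x_i=\mathbf Z\Sigma^{1/2}u_i$, where $\mathbf Z$ is an $n\times p$ standard Gaussian matrix. Let $\Omega=\{\min_i\|x_i\|\ge\sqrt n/2\}$. The Chernoff bound for $\chi_n^2$ gives $P(\Omega^c)\le pe^{-n/4}$. Each $x_i$ is a 1-Lipschitz function of $\mathbf Z$ in Frobenius norm. The map $x\mapsto x/\|x\|$ is $(2/\sqrt n)$-Lipschitz on $\{\|x\|\ge\sqrt n/2\}$, being a rescaled projection onto a ball. Hence, for $\mathbf Z,\mathbf Z'\in\Omega$,

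$$\max_e|r_e(\mathbf Z)-r_e(\mathbf Z')|\le4\|\mathbf Z-\mathbf Z'\|_F/\sqrt n.$$

Let $A_s$ be the set of $\mathbf Z\in\Omega$ for which no decision is close and $\hat S=s$. If no decision is close, changing each correlation by at most $\delta$ leaves the entire run unchanged, by induction on the steps. Distinct sets $A_s$ are therefore at distance at least $\sqrt n\delta/4$ from each other.

If $s$ is faulty, there is a fixed pair $e$ with $s_e\ne0$ and $s_e\rho_e\le0$, and $A_s\subseteq\{s_er_e>b\}$. Lemma 1(a) gives $P(A_s)\le e^{-nb^2/2}\le\alpha$.

Let $\pi$ be the sum of $P(A_s)$ over all faulty $s$. Assign these sets one at a time to whichever of two groups currently has the smaller probability. The resulting unions $A$ and $A'$ each have probability at least $(\pi-\alpha)/2$. For standard Gaussian measure, two sets at distance $d$ satisfy $P(A)P(A')\le e^{-d^2/4}$ (Maurey 1991). Therefore

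$$\pi\le\alpha+2e^{-n\delta^2/128}.$$

Adding the three contributions proves (7). ∎

**A common design for Theorems 3 and 4.** Both constructions have $g$ variables $U_j$, each copied $m_1$ times, and $h$ variables $V_i$, each copied $m_2$ times. Any remaining coordinates are independent standard normal. The sizes are chosen as follows.

- If $m\le p/4$, take $m_1=2m$, $m_2=1$, $g=\lfloor p/(4m)\rfloor$, and $h=2\lfloor p/4\rfloor$.
- If $m>p/4$, take $m_1=\lfloor p/2\rfloor$, $m_2=\lceil2m/m_1\rceil$, $g=1$, and $h=2\lfloor p/(4m_2)\rfloor$.

In both cases $h$ is even, $h\to\infty$, and $gm_1+hm_2\le p$. For large $K$ we also have

$$m_1m_2\ge2m,\qquad c_0K\le gh\le K,\qquad h(g\wedge n)\ge c_0(K\wedge np). \tag{A.6}$$

In both theorems, $\tau\le\sqrt{8L/n}\to0$.

**Proof of Theorem 3.** Let $k=g\wedge\lceil n/L^2\rceil$ and $d=\lfloor hk/4\rfloor$. Let $\mathcal A$ be the set of $h\times g$ zero-one matrices with exactly $d$ ones and at most $k$ ones in each row. Put $v=1-\tau-k\tau^2$, so that

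$$0\le1-v\le C\big(\sqrt{L/n}+1/L\big).$$

For $A\in\mathcal A$, let

$$V_i=\sqrt\tau\,F+\tau\sum_jA_{ij}U_j+\sqrt v\,Y_i,$$

where $F$, the $U_j$, and the $Y_i$ are independent standard normal. All variances lie in $[\tau,1]$. Moreover, $\operatorname{cov}(V_i,U_j)=\tau A_{ij}$, $\operatorname{cov}(V_i,V_{i'})\ge\tau$, and distinct $U_j$ are uncorrelated. The resulting covariance matrix belongs to $\mathcal G(\tau)$.

Each entry of $A$ determines the signs of at least $2m$ pairs. An estimator with fewer than $m$ errors therefore recovers $A$ by majority vote. Reveal the sample of $F$ to the estimator, which can only help, and put the uniform prior on $\mathcal A$. The probability of recovering $A$ is then at most the average probability that the true $A$ maximizes the likelihood. We show that this probability tends to 0 uniformly in $A$.

Fix $A$. Let $E_1$ be the positions of the ones in the $h/2$ rows with the largest sums. Let $E_0$ be the positions of the zeros in the other rows. Those other rows have sums at most $2d/h\le k/2$, and hence at most $k-1$. Moving a one from any position in $E_1$ to any position in $E_0$ thus gives another member of $\mathcal A$. By (A.6),

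$$|E_0|\ge gh/4\ge c_0K,\qquad |E_1|\ge d/2\ge c_0(K\wedge np)/L^2.$$

Let $z_j$ and $\varepsilon_i$ be the samples of $U_j$ and $Y_i$. Because $\log(K\wedge np)\ge L/2$, Lemma 3 gives

$$\max_{E_0}w_{ij}+\max_{E_1}(-w_{ij})\ge\sqrt n\,\tau_*-CL/\sqrt n-o_P(1).$$

Given the samples of $F$ and $U$, the likelihood factors over the rows of $A$. Changing $A_{ij}$ by $y\in\{-1,1\}$ changes the log-likelihood by

$$\frac{\sqrt n\,\tau}{\sqrt v}\Big\{yw_{ij}-\frac{\sqrt n\,\tau}{2\sqrt v}\cdot\frac{\|z_j\|^2}{n}\Big\}.$$

With probability tending to 1, the subtracted term is at most $\sqrt n\tau/2+CL/\sqrt n+C/\sqrt L$ for all $j$. The sets $E_0$ and $E_1$ occupy different rows, so the effects of the removal and the insertion add. The best move therefore raises the log-likelihood by at least

$$\frac{\sqrt n\,\tau}{\sqrt v}\big\{\sqrt n(\tau_*-\tau)-CL/\sqrt n-o_P(1)\big\}.$$

For $C_0\ge C$, this is positive with probability tending to 1, uniformly in $A$. ∎

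**Proof of Theorem 4.** By (1), $\operatorname{sign}s_\lambda(z)=\operatorname{sign}(z)1(|z|>\lambda)$. In part (a), Lemma 1 shows that each pair is misclassified with probability at most $2\alpha/K$. Markov's inequality gives the claim.

For (b), let $F$, $Z_j$, and $Y_i$ be independent standard normal, with samples $f$, $z_j$, and $\varepsilon_i$. Put

$$U_j=\sqrt\tau F+\sqrt{1-\tau}\,Z_j,\qquad V_i=\begin{cases}\sqrt\tau F+\sqrt{1-\tau}\,Y_i,&i\le h/2,\\ Y_i,&i>h/2.\end{cases}$$

All entries of the covariance matrix are $0$, $\tau$, or $1$. Let $(i,j)$ minimize $w_{ij}$ subject to $i\le h/2$, and let $(i',j')$ maximize it subject to $i'>h/2$. Let $\hat\sigma_1$ and $\hat\sigma_0$ be the sample covariances of $(V_i,U_j)$ and $(V_{i'},U_{j'})$. Their population values are $\tau$ and $0$. We have

$$\sqrt n\,\hat\sigma_1=\frac{\tau\|f\|^2}{\sqrt n}+(1-\tau)w_{ij}+\sqrt{\tau(1-\tau)}\,\frac{\langle f,\varepsilon_i+z_j\rangle}{\sqrt n}.$$

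The first term is $\sqrt n\tau+O_P(\tau)$. The selected vectors are independent of $f$ and have norms $O_P(\sqrt n)$, so the last term is $O_P(\sqrt\tau)$. Expanding $\hat\sigma_0$ in the same way and applying Lemma 3, we obtain

$$\begin{aligned}\sqrt n\,\hat\sigma_1&\le\sqrt n\,\tau-\sqrt{2L}+CL/\sqrt n+o_P(1),\\ \sqrt n\,\hat\sigma_0&\ge\sqrt{2L}-CL/\sqrt n-o_P(1).\end{aligned} \tag{A.7}$$

This calculation is valid for any $\tau=O(\sqrt{L/n})$, with $C$ depending on the implied constant.

With probability tending to 1, both sample covariances have magnitude at most $C\sqrt{L/n}$, and the sample variances of all $U_j$ and $V_i$ are within $C\sqrt{L/n}$ of 1. Hence (A.7) also holds for the sample correlations.

For $C_0$ large enough, (A.7) implies that $\hat\sigma_1<\hat\sigma_0$ with probability tending to 1. On this event, every $\lambda\ge0$ satisfies $\hat\sigma_0>\lambda$ or $\hat\sigma_1\le\lambda$. In the first case a zero is declared positive, and in the second a positive entry is not. Either error is repeated in $m_1m_2\ge m$ pairs. The argument for correlations is identical. ∎

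**Proof of Theorem 5.** Increasing $t$ strengthens the assertion, so assume $15<t^2<16$. Let $h=\lfloor p/2\rfloor$ and $q=2\lceil1000\log p\rceil$. By Hoeffding's inequality and a union bound, there are $\xi_1,\dots,\xi_h\in\{-1,1\}^q$ with $|\langle\xi_j,\xi_{j'}\rangle|\le q/20$ for $j\ne j'$.

Draw $\nu_1,\dots,\nu_h$ independently and uniformly from $\{-q,\dots,q\}^q$. Put $v=1-\tau^2q^2$, which tends to 1. With $Z\sim N_q(0,I)$ and independent standard normal $Y_i$, let

$$U_j=\frac{\langle\xi_j,Z\rangle}{\sqrt q},\qquad V_i=\frac{\tau\langle\nu_i,Z\rangle}{\sqrt q}+\sqrt v\,Y_i.$$

Add one independent standard normal coordinate if $p$ is odd. All variances are at most 1, and $\operatorname{cov}(V_i,U_j)=\tau\langle\nu_i,\xi_j\rangle/q$.

Reveal the $n\times q$ sample $\mathbf Z$ of $Z$. Because $q=o(n)$, we have $\|\mathbf Z^T\mathbf Z/n-I\|=o(1)$ in operator norm on an event of probability tending to 1. Condition on a value of $\mathbf Z$ in this event. The posterior of $(\nu_1,\dots,\nu_h)$ is a product. The best probability of classifying all required pairs $(V_i,U_j)$ is therefore $\varrho^h$, where $\varrho$ is the best probability for a single $i$. It suffices to prove that $h(1-\varrho)\to\infty$.

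Fix $i$ and drop it from the notation. Let $x_j$ and $\varepsilon$ be the samples of $U_j$ and $Y$, and put

$$\zeta_j=\frac{\langle\varepsilon,x_j\rangle}{\|x_j\|},\qquad \theta_j=\frac{\tau\|x_j\|}{\sqrt v}=(t+o(1))\sqrt{\log p},$$

where the $o(1)$ is uniform in $j$. For large $n$, the $\zeta_j$ are standard normal with correlations at most $1/10$ in magnitude. For a given estimator, let $G_j$ be the event that $\langle\nu,\xi_j\rangle\in\{0,q\}$, the $j$th sign is estimated wrongly, and $|\zeta_j|\ge\theta_j/2-1$.

Consider $\nu\in\{1-q,\dots,q-1\}^q$ with $\langle\nu,\xi_j\rangle=0$, and let $\nu'=\nu+\xi_j$. The two vectors have equal prior mass, and the $j$th covariance is $0$ under $\nu$ and $\tau$ under $\nu'$. Let $B$ be the set of samples for which $\zeta_j$, computed under $\nu$, lies in $[\theta_j/2,\theta_j/2+1]$. Computed under $\nu'$, its value is smaller by $\theta_j$. On $B$, then, both values have magnitude at least $\theta_j/2-1$, and the density under $\nu'$ is at least that under $\nu$. Any decision is wrong for one of the two, so

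$$P_\nu(G_j)+P_{\nu'}(G_j)\ge P_\nu(B)=p^{-t^2/8+o(1)}. \tag{A.8}$$

The smaller cube has prior mass $\{(2q-1)/(2q+1)\}^q\ge c_0$. Conditionally on it, $\langle\nu,\xi_j\rangle$ is the sum of two iid symmetric variables, each taking at most $q^2$ values. By the Cauchy–Schwarz inequality, it vanishes with probability at least $q^{-2}$. The sets $\{\nu,\nu'\}$ are disjoint, so averaging (A.8) over the prior gives

$$P(G_j)\ge p^{-t^2/8+o(1)}.$$

For $j\ne j'$, the variances of $\zeta_j\pm\zeta_{j'}$ are at most $2.2$. Hence

$$P(G_j\cap G_{j'})\le P\big\{|\zeta_j|+|\zeta_{j'}|\ge(t+o(1))\sqrt{\log p}\big\}\le p^{-t^2/4.4+o(1)}.$$

Bonferroni's inequality now yields

$$h(1-\varrho)\ge p^{2-t^2/8+o(1)}-p^{3-t^2/4.4+o(1)},$$

which tends to infinity because $15<t^2<16$. The success probability averaged over the prior therefore tends to 0, and so it tends to 0 along some sequence of matrices in the prior's support. ∎
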